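# Dual decomposition for MAP inference with $\tilde O(\epsilon^{-2/3})$ calls to the slaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual decomposition solves a convex relaxation of MAP inference by repeatedly running inference in tractable slave problems. The accelerated method of Jojic, Gould and Koller (2010) reaches accuracy $\epsilon$ after $O(1/\epsilon)$ computations of slave marginals. We give an algorithm that needs only $\tilde O(\epsilon^{-2/3})$ of the same computations, at the same temperature. A lower bound for randomized algorithms matches its dependence on the accuracy, the number of slaves and the sizes of their configuration spaces, up to logarithmic factors. The saving is in inference calls; the master does additional, polynomially bounded work.

## 1. Introduction

Finding the most probable assignment of a Markov random field (MRF) is NP-hard, and dual decomposition is a standard way to relax the problem. The model is split into tractable *slaves*, and a *master* adjusts Lagrange multipliers until the slaves agree. When slaves are large, inference in them is expensive, so it matters how often it must be run.

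Subgradient methods call each slave $O(1/\epsilon^2)$ times. Jojic et al. (2010) replaced maximization in the slaves by low-temperature marginalization and applied Nesterov's method. Their main result, Proposition 5.1 of that paper, is that $O(1/\epsilon)$ calls per slave suffice.

In this paper, we show that the optimal exponent is $2/3$. Let $C$ be the number of slaves, $h$ the average logarithm of their numbers of configurations, and $\rho\propto1/\epsilon$ the normalized inverse accuracy of Section 3.2. The total numbers of calls compare as follows.

| Method | Calls |
|---|---|
| Projected subgradient | $O(C\rho^2)$ |
| Jojic et al. (2010) | $O(C\rho\sqrt h)$ |
| This paper | $\tilde O(C(\rho h)^{2/3})$ |
| Lower bound, for $\rho^2\ge h$ | $\tilde\Omega(C(\rho h)^{2/3})$ |

Up to logarithms, the gain is a factor $(\rho^2/h)^{1/6}$. It exceeds one whenever smoothing improves on subgradients at all.

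The algorithm recovers each slave's curvature from differences of marginals, and pays only for the directions in which the curvature has changed. It also calls slaves unevenly, according to how far they have moved. We prove that uneven calling is necessary.

## 2. Related Work

Komodakis et al. (2007) applied subgradient dual decomposition to MRFs. Jojic et al. (2010) and Savchynskyy et al. (2011) obtained the rate $O(1/\epsilon)$ from the smoothing of Nesterov (2005). Meshi et al. (2012) and Lee et al. (2020) analyzed coordinate methods for the smoothed dual, without improving that exponent. For general sums of Lipschitz convex functions in high dimension, a $1/\epsilon$ term is unavoidable even with proximal oracles (Woodworth & Srebro, 2016).

Better dependence on $\epsilon$ is known at a polynomial price in the number $d$ of multipliers. The cutting-plane method of Dong et al. (2022) uses $O(d\log(d/\epsilon))$ component queries, and the quasi-Newton method of Jiang & Mokhtari (2023) overtakes Nesterov's rate after about $d$ iterations. These are preferable when slaves have few multipliers. For given $C$, $\rho$ and $h$, our bound depends on $d$ only through logarithms.

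The closest work is that of Karmarkar, O'Carroll and Sidford (2026a; 2026b), who solve a matrix game against one simplex with $\tilde O(\epsilon^{-2/3})$ products $(Ax,A^\top y)$. Kornowski & Shamir (2026) and Wu & Fang (2026) give matching lower bounds. For a slave, that oracle would list a score for every configuration and average under arbitrary weights. Marginal inference provides neither. Ball acceleration (Carmon et al., 2020) also has exponent $2/3$, but it uses Hessians, and on our problem it gives $\tilde O(C^{4/3}(\rho h)^{2/3})$ slave Hessian evaluations. We use only single-variable marginals and avoid the extra $C^{1/3}$.

We borrow several ideas. Anchoring iterates to earlier ones at dyadic distances, in order to amortize the learning of a matrix, is due to Karmarkar et al. (2026a). We transfer it to the accelerated proximal point method (Güler, 1992). Hessian stability follows Bach (2010), and our curvature updates use the range finder of Halko et al. (2011). Our inner loop combines the path-following of Dvurechensky & Nesterov (2018) with lazy updates in the spirit of Cohen et al. (2019). The lower bounds adapt the hidden chains of Nemirovski (1994) and Carmon et al. (2021).

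## 3. Background

### 3.1. Markov Random Fields

An MRF is given by potentials $\phi_1,\dots,\phi_C$. Potential $\phi_c$ depends on a set $\pi_c$ of at most $k$ discrete variables. We encode an assignment to $\pi_c$ by its vector $x$ of label indicators $x_{i,a}$, so $\|x\|^2\le k$. Unmarked norms are Euclidean. Let $\mathcal X_c$ be the set of allowed assignments, with $|\mathcal X_c|\ge2$. As in Jojic et al. (2010), hard constraints are permitted and no structure is assumed beyond tractable inference. The MAP problem maximizes $\sum_c\phi_c$ over assignments that agree on shared variables.

### 3.2. Lagrangian relaxation

Let $\mathcal N=\{\nu\in\mathbb R^d:\sum_{c:\,i\in\pi_c}\nu^c_{i,a}=0\text{ for all }i,a\}$. The master problem is

$$\underset{\nu\in\mathcal N}{\text{minimize}}\quad m(\nu)=\sum_c\max_{x\in\mathcal X_c}\{\phi_c(x)+\langle\nu^c,x\rangle\}.\tag{MSTR}$$

We assume a known bound $R$ on the norm of some minimizer $\nu^\star$, and put

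$$H=\sum_c\ln|\mathcal X_c|,\qquad h=H/C,\qquad\rho=R\sqrt{kC}/\epsilon.$$

A *call* sends one slave a vector $\nu^c$ and a temperature $\mu>0$. It returns the single-variable marginals of the distribution proportional to $\exp\{(\phi_c(x)+\langle\nu^c,x\rangle)/\mu\}$. A call has *precision $b$* if each marginal may carry an arbitrary error of at most $2^{-b}$. The master computes with real numbers.

The smoothed objective has a $(k/\mu)$-Lipschitz gradient in the Euclidean norm, which is the norm used by the algorithm of Jojic et al. (their constant $1/\mu$ refers to the $\ell_1$ norm). With $\mu=\epsilon/(2H)$ this gives the $O(\rho\sqrt h)$ iterations quoted above.

## 4. Accelerated optimization

Section 4.1 describes how the curvature of a smoothed slave can change, and Section 4.2 tracks that curvature using marginals. Section 4.3 computes proximal steps with few calls. Section 4.4 assembles these steps into the final algorithm.

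Let $\delta$ be the allowed failure probability. "Polynomial" means polynomial in $d$, $1+\rho$ and $1/\delta$, and $\tilde O$ hides powers of the logarithm of their product. An error is *negligible* if it can be made smaller than any prescribed inverse polynomial at logarithmic cost in iterations and precision. In Propositions 4.2–4.5, all points and the quantities $\lambda,1/\lambda,1/\theta$ are assumed polynomially bounded. The proof of Proposition 5.1 verifies this and accounts for the negligible errors.

### 4.1. Smoothing the Lagrangian relaxation

Fix $\mu=\epsilon/(2H)$, rescale the multipliers as $\xi=2\sqrt k\,\nu/\mu$, and define

$$f_c(\xi_c)=\ln\sum_{x\in\mathcal X_c}\exp\Big\{\frac{\phi_c(x)}\mu+\frac{\langle\xi_c,x\rangle}{2\sqrt k}\Big\},\qquad F(\xi)=\sum_cf_c(\xi_c).$$

One call evaluates $\nabla f_c$, whose norm is at most $1/2$. We have

$$m(\nu)/\mu\le F(\xi)\le m(\nu)/\mu+H.\tag1$$

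The image $\xi^\star$ of $\nu^\star$ has norm at most $r=\max\{1,4\rho h\sqrt C\}$.

We drop the index $c$ when discussing one slave. Let $q_\xi$ be its Gibbs distribution, and let $\operatorname{He}(\xi,\xi')=\|\sqrt{q_\xi}-\sqrt{q_{\xi'}}\|$ be the Hellinger distance. For $\lambda>0$ put $P(\xi)=\nabla^2f(\xi)+\lambda I$. Write $D_g(u,v)=g(u)-g(v)-\langle\nabla g(v),u-v\rangle$, and write $A\approx_aB$ if $e^{-a}B\preceq A\preceq e^aB$ as quadratic forms.

**Proposition 4.1** *For all $\xi,\xi'$ and $\eta>0$:*

*(a) $\operatorname{tr}\nabla^2f\le1/4$ and $\nabla^2f(\xi')\approx_{\|\xi-\xi'\|}\nabla^2f(\xi)$. The latter also holds for $P$.*

*(b) $\operatorname{He}(\xi,\xi')^2\le D_f(\xi,\xi')$.*

*(c) $P(\xi')\approx_{2\eta}P(\xi)$ on a subspace of codimension at most $\operatorname{He}(\xi,\xi')^2/(\eta^2\lambda)$. Also, $P(\xi)\approx_{2\eta}\lambda I$ on a subspace of codimension at most $1/(\eta^2\lambda)$.*

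All proofs are in Appendix A.

### 4.2. Tracking the curvature of a slave

A *station* is a point at which we approximate $P$. The *variation* of a sequence of stations is the maximum, over its subsequences, of the sum of squared Hellinger distances between successive terms.

**Proposition 4.2** *Suppose a slave visits adaptively chosen stations $\xi^1,\dots,\xi^n$ of variation $V$, where $n$ has a known polynomial bound. Suppose $P(\xi^{i+1})\approx_1P(\xi^i)$ for all $i$, and a matrix $Q\approx_2P(\xi^1)$ is given. Then, with negligible failure probability, we can compute $S_i\approx_{0.001}P(\xi^i)$ on arrival at each station, using $\tilde O(n+(1+V)/\lambda)$ calls in total.*

From now on each slave holds such a matrix $S$ at its current station. It remains to keep the number of stations and their variation small.

### 4.3. A lazy proximal step

For one slave, define the local proximal problem

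$$E(p)=\min_\xi\ f(\xi)+\tfrac\lambda2\|\xi-p\|^2,$$

with minimizer $\xi[p]$. Then $\nabla E(p)=\lambda(p-\xi[p])=\nabla f(\xi[p])$. Substituting this into the definition of $D_E$ gives

$$D_E(p,p')=D_f(\xi[p],\xi[p'])+\tfrac1{2\lambda}\|\nabla E(p)-\nabla E(p')\|^2.\tag2$$

Suppose we have a guess within distance $1/4$ of $\xi[p]$, and $P(\xi[p])\approx_1P$ at the current station. On the ball of radius $1/4$ about the guess, Proposition 4.1(a) gives $P\approx_2S$. Projected gradient descent on this ball, in the $S$-norm with step $e^{-2}$, is then a contraction with factor $1-e^{-4}$. It finds $\xi[p]$ to negligible error in $\tilde O(1)$ calls. We call this a *hop*, and its endpoint becomes the next station.

**Proposition 4.3** *A slave stationed at $\xi[p]$ can reach $\xi[p']$ with $\tilde O(1+D_E(p',p)/\lambda)$ attempted hops. The resulting stations have variation at most $D_E(p',p)$.*

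We now couple the slaves. For a *center* $y\in\mathcal N$ and $w\in\mathcal N^\perp$, let

$$\mathcal E(y)=\min_{\xi\in\mathcal N}F(\xi)+\tfrac\lambda2\|\xi-y\|^2,\qquad\Psi_y(w)=\tfrac12\|w\|^2-\tfrac1\lambda\sum_cE_c(y_c+w_c).$$

The function $\Psi_y$ is a sum of terms $\psi_c(w_c)$, with

$$\nabla\psi_c=\xi_c[y_c+w_c]-y_c,\qquad\nabla^2\psi_c=\lambda P_c^{-1},\qquad\tfrac\lambda{1+\lambda}I\preceq\nabla^2\psi_c\preceq I.$$

At the minimizer $w$ of $\Psi_y$ over $\mathcal N^\perp$, the point $\xi[y+w]$ lies in $\mathcal N$. On $\mathcal N$ we have $\|\xi-y-w\|^2=\|\xi-y\|^2+\|w\|^2$. Hence $\xi[y+w]$ attains $\mathcal E(y)$, and $\mathcal E(y)=-\lambda\min\Psi_y$. We call it the *proximal point* of $y$. We say that $y$ is *solved* when this $w$ is known to negligible error and the slaves are stationed at $\xi[y+w]$.

Algorithm 1 minimizes $\Psi_y$. It uses the block-diagonal matrix $M$ with blocks $M_c=\lambda S_c^{-1}$, and the symmetric linear map

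$$Ug=\operatorname*{argmin}_{v\in\mathcal N^\perp}\ \tfrac12\|v\|_M^2-\langle g,v\rangle.$$

The master predicts the gradient by a vector $g$, and calls slave $c$ only when its distance travelled, $o_c$, reaches $\theta$. The prediction error found at that call is a *debt* $\hat e_c$. It is paid into $g$ gradually as the slave moves on.

> **Algorithm 1** Lazy reconciliation from $w\in\mathcal N^\perp$, with tolerance $\theta\le10^{-3}$
>
> 1. Set $g=g^0=$ the measured $\nabla\Psi_y(w)$, $\tau=1$, $\ell=\theta/3$, and all $o_c=0$, $\hat e_c=0$.
> 2. Let $\sigma=\|Ug^0\|_M$. If $\tau\sigma\le2\ell$, hop every slave to $\xi_c[y_c+w_c]$ and **return** $w$.
> 3. Choose each payment $\beta_c$ so that the payments since slave $c$'s last station total $\min\{1,2o_c/\theta\}\,\hat e_c$.
> 4. Let $\alpha=\ell/\sigma$ and $v=-U(\alpha g^0+\beta)$.
> 5. Update $w\leftarrow w+v$, $\ g\leftarrow g+Mv+\beta$, $\ \tau\leftarrow\tau-\alpha$, $\ o_c\leftarrow o_c+\|v_c\|_{M_c}$.
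> 6. For each $c$ with $o_c\ge\theta$: hop to $\xi_c[y_c+w_c]$, refresh $M_c$, set $\hat e_c$ to the measured $\nabla\psi_c(w_c)-g_c$, and set $o_c=0$.
> 7. Go to line 2.

**Proposition 4.4** *Start Algorithm 1 at $w^0$ with the slaves stationed at $\xi[y+w^0]$, and let $\Gamma=\Psi_y(w^0)-\min\Psi_y+C\theta^2$. It returns $w$ with $\Psi_y(w)\le\min\Psi_y+C\theta^2$. It makes $\tilde O(\sqrt{C\Gamma}/\theta)$ hops, and the slaves' variations sum to $\tilde O(\lambda\Gamma)$.*

**Proposition 4.5** *If $y$ is solved, then $y'$ can be solved with $\tilde O(C+D_{\mathcal E}(y,y')/\lambda)$ attempted hops. The slaves' variations sum to $\tilde O(\lambda C+D_{\mathcal E}(y,y'))$.*

### 4.4. Accelerated dual decomposition

Small successive steps do not by themselves give small variation. The outer loop therefore controls movement at every dyadic time scale. Let $T=2^J$ be the least power of two with $T\ge\max\{1,(r^2/C)^{1/3}\}$. Let $a=3(J+1)/T$, and let $2^{n_t}$ be the largest power of two dividing $t$.

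> **Algorithm 2** Multiscale accelerated dual decomposition
>
> 1. Set $\xi_0=0$. Let $\Delta$ be the least number $2^iH$, $i\ge0$, that is at least $\max\{\sqrt Cr,a^2r^2\}$.
> 2. Begin a *stage*: set $\lambda=\Delta/(ar)^2$ and $z_0=0$, and restart curvature tracking at $\xi_0$.
> 3. Split $\xi_0+\nabla F(\xi_0)/\lambda$ as $y_0+w$ with $y_0\in\mathcal N$, $w\in\mathcal N^\perp$. The center $y_0$ is now solved.
> 4. For $t=1,\dots,T$, solve by Proposition 4.5 the center
> $$y_t=\frac{az_{t-1}+(t-1)a\,\xi_{t-1}+\sum_{j=0}^{n_t}\xi_{t-2^j}}{ta+n_t+1}.$$
> Let $\xi_t$ be its proximal point, $G_t=\lambda(y_t-\xi_t)$, and $z_t=z_{t-1}-G_t/(a\lambda)$.
> 5. If $\Delta=H$, **return** $\hat\nu=\mu\xi_T/(2\sqrt k)$. Otherwise set $\xi_0\leftarrow\xi_T$, halve $\Delta$, and go to line 2.

**Proposition 4.6** *Let $\Phi=F-F(\xi^\star)$. If a stage starts with $\Phi(\xi_0)\le\Delta$, then $\Phi(\xi_T)\le\Delta/2$ and*

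$$\sum_{t=1}^T\Big(\sum_{j=0}^{n_t}D_F(\xi_{t-2^j},\xi_t)+\frac{\|G_t\|^2}{2\lambda}\Big)\le6(J+1)\Delta.$$

## 5. Convergence guarantees

Our main result concerns the original nonsmooth problem.

**Proposition 5.1** *For every decomposition and every $\epsilon>0$, with probability at least $1-\delta$, Algorithm 2 returns $\hat\nu\in\mathcal N$ with $m(\hat\nu)\le m(\nu^\star)+\epsilon$ after*

$$\tilde O\big(C+C(\rho h)^{2/3}\big)=\tilde O\Big(C+\big(CHR\sqrt k/\epsilon\big)^{2/3}\Big)$$

*calls and polynomially many arithmetic operations. All calls use temperature $\epsilon/(2H)$, and precision $b=O(\log(d(1+\rho)/\delta))$ suffices.*

The lower bounds apply to randomized algorithms that access the slaves only through calls of precision $b$, at any temperatures. As usual for such bounds, we restrict the size of queries. An algorithm is *bounded* if every $\nu^c$ that it sends or outputs has norm at most $k^{1/4}R$. Algorithm 2 is bounded once $k$ exceeds a fixed polynomial in $C$, $h$, $1+\rho$ and $\log(d/\delta)$.

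**Proposition 5.2** *Let $n,B,b$ be positive integers, let $C$ be even, and let $k$ exceed a fixed polynomial in these. There are $R$ and $\epsilon$ with $\rho=\Theta(B^{3/2}n^{1/2})$ such that every bounded algorithm making at most $CnB/4$ calls fails, with probability at least $0.9$, to solve some binary instance with $h=\Theta(n(b+\log nB))$ to accuracy $\epsilon$.*

Here $CnB=\Theta\big(C(\rho h)^{2/3}(b+\log nB)^{-2/3}\big)$. Varying $n$ and $B$ covers the range $\rho^2\ge h$ up to logarithmic factors. Proposition 5.1 is therefore optimal there, up to such factors, at logarithmic precision. The case $B=1$ gives $\Omega(C\rho^2)$, which matches the subgradient method.

The improvement cannot come from shortening a synchronous schedule. A *round* calls all slaves simultaneously.

**Proposition 5.3** *Let $C\ge3$ and let $k$ exceed a fixed polynomial in $C$ and $b$. There are $R$ and $\epsilon$ with $\rho=\Theta(C)$ such that every bounded algorithm using at most $C-2$ rounds fails, with probability at least $0.9$, on some binary instance with $h=O(b)$.*

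On these instances a synchronous method needs $\Omega(C\rho)$ calls, while Algorithm 2 needs $\tilde O(C\rho^{2/3})$.

## 6. Discussion

The marginals used by accelerated dual decomposition carry enough information to reach accuracy $\epsilon$ in $\tilde O(\epsilon^{-2/3})$ calls, and in general no smaller exponent is possible.

The result counts inference calls. The master stores dense matrices and solves linear systems, so running time improves only when slave inference dominates that work. We have not run experiments. The lower bounds use large scopes, finite precision and bounded queries, and they do not exclude faster methods for special slaves. Reducing the master's overhead is the main question left open.

## References

Bach, F. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.

Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., and Tian, K. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

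Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Thinking inside the ball: Near-optimal minimization of the maximal loss. In *COLT*, 2021.

Cohen, M. B., Lee, Y. T., and Song, Z. Solving linear programs in the current matrix multiplication time. In *STOC*, 2019.

Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., and Ye, G. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

Dvurechensky, P. and Nesterov, Yu. Global performance guarantees of second-order methods for unconstrained convex minimization. CORE Discussion Paper, 2018.

Güler, O. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 1992.

Halko, N., Martinsson, P.-G., and Tropp, J. A. Finding structure with randomness. *SIAM Review*, 2011.

Jiang, R. and Mokhtari, A. Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization. In *NeurIPS*, 2023.

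Jojic, V., Gould, S., and Koller, D. Accelerated dual decomposition for MAP inference. In *ICML*, 2010.

Karmarkar, I., O'Carroll, L., and Sidford, A. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026a.

Karmarkar, I., O'Carroll, L., and Sidford, A. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026b.

Komodakis, N., Paragios, N., and Tziritas, G. MRF optimization via dual decomposition: Message-passing revisited. In *ICCV*, 2007.

Kornowski, G. and Shamir, O. The oracle complexity of simplex-based matrix games. arXiv:2412.06990v4, 2026.

Lee, J. N., Pacchiano, A., Bartlett, P., and Jordan, M. I. Accelerated message passing for entropy-regularized MAP inference. In *ICML*, 2020.

Meshi, O., Jaakkola, T., and Globerson, A. Convergence rate analysis of MAP coordinate minimization algorithms. In *NIPS*, 2012.

Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

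Nesterov, Yu. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

Savchynskyy, B., Kappes, J., Schmidt, S., and Schnörr, C. A study of Nesterov's scheme for Lagrangian decomposition and MAP labeling. In *CVPR*, 2011.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

Wu, W. and Fang, C. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

## A. Proofs of Propositions

### Proof of Proposition 4.1

The Hessian of $f$ is the covariance under $q_\xi$ of $\bar x=x/(2\sqrt k)$. Since $\|\bar x\|\le1/2$, its trace is at most $1/4$. The values $\langle\xi'-\xi,\bar x\rangle$ lie in an interval of length $\|\xi-\xi'\|$, so $|\ln(q_{\xi'}/q_\xi)|\le\|\xi-\xi'\|$. Part (a) follows from $\operatorname{Var}Z=\min_s\mathbb E(Z-s)^2$.

Let $\gamma=\sum_x\sqrt{q_\xi(x)q_{\xi'}(x)}$. Jensen's inequality gives (b):

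$$D_f(\xi,\xi')=\mathrm{KL}(q_{\xi'}\|q_\xi)\ge-2\ln\gamma\ge2(1-\gamma)=\operatorname{He}(\xi,\xi')^2.$$

For (c), write $\nabla^2f(\xi)=Y^\top Y$, where $Y$ has a row $\sqrt{q_\xi(x)q_\xi(x')/2}\,(\bar x-\bar x')^\top$ for each ordered pair $(x,x')$. Define $Y'$ likewise at $\xi'$. Then

$$\|Y-Y'\|_F^2\le1-\gamma^2\le\operatorname{He}(\xi,\xi')^2.$$

So at most $\operatorname{He}^2/(\eta^2\lambda)$ singular values of $Y-Y'$ exceed $\eta\sqrt\lambda$. For $v$ orthogonal to their right singular vectors, $\|v\|_{P(\xi)}$ and $\|v\|_{P(\xi')}$ differ by at most $\eta\sqrt\lambda\|v\|$. Both are at least $\sqrt\lambda\|v\|$, so their ratio is within $e^{\pm\eta}$. Taking $Y'=0$ proves the last claim. ∎

### Proof of Proposition 4.2

We first give a *repair* procedure. Let $P=P(\xi)$ and $0<\eta\le a\le1$. Suppose we know $Q\approx_2P$, and a matrix $S$ with spectrum in $[\lambda/2,2(1+\lambda)]$ such that $S\approx_aP$ on a subspace of unknown codimension $s$. We construct $S'\approx_{a+\eta}P$ using $\tilde O((1+s)/\eta^2)$ calls. Let $\zeta$ be a sufficiently small inverse polynomial.

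*A nearly low-rank correction.* Factor $S=LL^\top$ and set $X=2L^\top(S+P)^{-1}L-I$. Then

$$P=L(I-X)(I+X)^{-1}L^\top.$$

An eigenvalue $e^t$ of $L^{-1}PL^{-\top}$ corresponds to the eigenvalue $-\tanh(t/2)$ of $X$. Hence the spectrum of $X$ lies in $(-1,1)$, at inverse-polynomial distance from the endpoints. By the Courant–Fischer theorem, at most $2s$ eigenvalues have $|t|>a$.

There is a polynomial $\chi:[-1,1]\to[0,1]$ of degree $O(\eta^{-2}\log(1/\zeta))$ with $\chi(x)\le\zeta$ for $|x|\le\tanh(a/2)$ and $\chi(x)\ge1-\zeta$ for $|x|\ge\tanh(a/2+\eta/4)$. To obtain it, average that many independent signs of mean $x$, and let $\chi(x)$ be the probability that the absolute average exceeds the midpoint of the two thresholds. Hoeffding's inequality gives both bounds.

The matrix $K=X\chi(X)$ is within $\zeta$ of a matrix of rank at most $2s$. Put

$$S^\sharp=L(I-K)(I+K)^{-1}L^\top.$$

This replaces each $t$ by some $t'$ between $0$ and $t$. If $|t|\le a+\eta/2$, then $|t-t'|\le a+\eta/2$. Otherwise $|t-t'|$ is at most a polynomial times $\zeta$. Thus $S^\sharp\approx_{a+\eta/2}P$, and it suffices to find $K$ to negligible error.

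*Products with $K$.* By Proposition 4.1(a), a finite difference of gradients gives a product with $P$ to negligible error, even if $\xi$ is known only to negligible error. Richardson iteration with preconditioner $S+Q$ then gives a product with $X$ in $\tilde O(1)$ calls.

We evaluate $x\chi(x)$ in the Chebyshev basis, where its coefficients have absolute value at most 2. An error in the three-term recurrence is multiplied, $j$ steps later, by a second-kind Chebyshev polynomial in $X$, whose norm is at most $j+1$. So $\tilde O(\eta^{-2})$ calls give $Kg$ to error $\zeta$ for any unit vector $g$.

*Recovering $K$.* Draw uniformly random unit vectors $g$ and compute $Kg$. Keep each result whose distance from the span of the kept results exceeds $2\sqrt{d\zeta}$, and stop at the first that does not.

Suppose $N=4s+1$ vectors were kept. They are independent, so $N\le d$. The matrix they form has norm at most $2\sqrt N$, and is within $2\zeta\sqrt N$ of rank $2s$. Its singular values therefore have product at most

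$$(2\sqrt N)^N\zeta^{2s+1}\le(2\sqrt{d\zeta})^N.$$

That product equals the product of the successive distances, a contradiction. So at most $4s$ vectors are kept.

Let $\Pi$ project onto their span. The last trial has $\|(I-\Pi)Kg\|\le3\sqrt{d\zeta}$. In each trial, $g$ has absolute inner product at least $\zeta^{1/4}/\sqrt d$ with the top right singular vector of the current $(I-\Pi)K$, except with probability $O(\zeta^{1/4})$. Hence, with negligible failure probability, $\|K-\Pi K\Pi\|\le6d\zeta^{1/4}$. At most $4s$ further products give $\Pi K\Pi$. Substituting its symmetrized estimate for $K$ in $S^\sharp$ gives $S'$.

*Scheduling repairs.* Suppose station indices have at most $\Lambda$ bits, and set $\eta=1/(3000\Lambda)$ and $S_0=\lambda I$. Let $i^-$ be $i$ with its lowest nonzero bit cleared. Obtain $S_i$ by repairing $S_{i^-}$, with $Q=S_{i-1}$ when $i>1$.

By Proposition 4.1(c), each link adds $2\eta$ to the error on a subspace, and its repair adds $\eta$. There are at most $\Lambda$ links from $i$ to $0$, so $S_i\approx_{0.001}P(\xi^i)$. The links $[i^-,i]$ of any one length do not overlap, so their codimensions sum to at most $(1+V)/(\eta^2\lambda)$. Summing over the $\Lambda$ lengths finishes the proof. ∎

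### Proof of Proposition 4.3

Let $p_s=p+s(p'-p)$ and $\varphi(s)=E(p_s)$. Then $0\le\varphi''\le\lambda\|p'-p\|^2$ and $D_E(p',p)=\int_0^1(1-u)\varphi''(u)\,du$. For $I=[s,t]$ define

$$W(I)=\langle\nabla E(p_t)-\nabla E(p_s),p_t-p_s\rangle=|I|\int_I\varphi''\ \ge\ D_E(p_t,p_s).$$

To cross $I$, attempt a hop with guess $\xi[p_s]+p_t-p_s$. Accept it if the local optimality residual is negligible and the computed $W(I)$ is at most $\lambda/40$. By strong convexity, the first test certifies that the result is $\xi[p_t]$ up to negligible error. If the hop is rejected, cross the two halves of $I$ recursively. Start with $I=[0,1]$.

By (2) and Proposition 4.1(b,c) with $\eta=1/2$, the condition $W(I)<\lambda/4$ implies $P(\xi[p_t])\approx_1P(\xi[p_s])$. So accepted hops give valid stations. If $W(I)\le\lambda/50$, then (2) also puts the guess within $1/5$ of $\xi[p_t]$, and the hop is accepted. The recursion therefore has logarithmic depth.

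A rejected dyadic interval not containing 1 satisfies $\lambda/50<W(I)\le\int_I(1-u)\varphi''$. So each depth has at most $1+50D_E(p',p)/\lambda$ rejections. Finally,

$$\operatorname{He}(\xi[p_s],\xi[p_t])^2\le D_E(p_t,p_s)\le\int_s^t(1-u)\varphi''(u)\,du,$$

and summing over non-overlapping intervals bounds the variation. ∎

### Proof of Proposition 4.4

*Stability.* Let $N=\nabla^2\psi_c$, which is also the Jacobian of $\xi_c[\cdot]$. Suppose $\|v\|_{N(w_c)}\le t\le1/2$. Along $w_c+sv$, $0\le s\le1$, the point $\xi_c$ has speed $\|Nv\|\le\|v\|_N$. By Proposition 4.1(a), this is at most $e^{1/2}t$ as long as $\xi_c$ has moved by at most 1. Hence its displacement $\Delta\xi$ has norm at most $2t$, and $N\approx_{2t}N(w_c)$ throughout. The Hellinger distance between the endpoints satisfies

$$\operatorname{He}^2\le\langle\Delta\nabla f,\Delta\xi\rangle=\lambda\langle v-\Delta\xi,\Delta\xi\rangle\le\lambda\langle v,\Delta\xi\rangle\le3\lambda t^2.\tag3$$

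*Invariants.* Write $\|\cdot\|_*$ for the norm dual to $\|\cdot\|_M$, and let $e=\nabla\Psi_y(w)-g$. Measurements are made to error $\theta/100$ per block in this norm. The definition of $U$ gives $MUz-z\in\mathcal N$ and $\|Uz\|_M^2=\langle z,Uz\rangle\le\|z\|_*^2$. Thus $g-\tau g^0\in\mathcal N$ at all times. We show by induction that

$$\|\hat e_c\|_*\le\theta/8,\qquad\|\beta\|_*\le\ell/2,\qquad\|v\|_M\le\theta/2,\qquad\|e_c\|_*\le\theta/6.\tag4$$

A payment $\beta_c$ is zero just after a station. Otherwise its norm is at most $(2/\theta)(\theta/8)=1/4$ times the length of block $c$'s previous step. So $\|\beta\|_*\le\theta/8\le\ell/2$, and $\|v\|_M\le\ell+\ell/2=\theta/2$.

It follows that $o_c<3\theta/2$. By stability with $t=2\theta$, we have $N\approx_{0.005}M_c$ between stations, and the old station is a valid guess for the next hop. A step changes $e_c$ by $-\beta_c$ plus a term of norm at most $\|v_c\|_{M_c}/100$. So $e_c$ differs from the unpaid debt by at most $0.01\theta+0.015\theta$, which gives $\|e_c\|_*\le\theta/6$.

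A step that triggers line 6 begins with $o_c\ge\theta/2$, so it completes payment of the debt. Refreshing $M_c$ changes norms by a factor below $1.01$. The new debt is thus at most $1.01\cdot0.025\theta+0.01\theta<\theta/8$. This proves (4).

*Approximate subgradients.* If $\|\nabla\psi_c(w_c)-\tilde g_c\|_*\le\theta$ for all $c$, then for all $w'$,

$$\Psi_y(w')\ge\Psi_y(w)+\langle\tilde g,w'-w\rangle-C\theta^2.\tag5$$

Indeed, stability gives $N\succeq M_c/2$ within $M_c$-distance $4\theta$ of $w_c$. At distance $t\le4\theta$, the convex function $\psi_c(w'_c)-\psi_c(w_c)-\langle\tilde g_c,w'_c-w_c\rangle$ is therefore at least $t^2/4-\theta t\ge-\theta^2$. It vanishes at $t=0$ and is nonnegative at $t=4\theta$, so it is nonnegative beyond.

*Accuracy.* At termination, $\tilde g=g-\tau MUg^0$ lies in $\mathcal N$. In each block it is within $\theta/6+2\ell<\theta$ of the gradient. Then (5) gives $\Psi_y(w)\le\min\Psi_y+C\theta^2$.

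*Length of the path.* Applying (5) with $\tilde g=g$ and $w'=w^0$ gives $\tau\langle g^0,w^0-w\rangle\le\Gamma$ at all times. Each step satisfies

$$-\langle g^0,v\rangle\ge\alpha\sigma^2-\sigma\ell/2=\ell^2/(2\alpha).$$

Consider the $n$ steps that start with $\tau\in(t/2,t]$. Their values of $\alpha$ sum to at most $t$. Since $\alpha<\tau/2$, they end with $\tau>t/4$. By Cauchy–Schwarz, $n^2\ell^2/(2t)\le4\Gamma/t$, so $n\ell\le\sqrt{8\Gamma}$.

Steps occur only while $\tau>2\ell/\sigma$, and $\sigma\le\|g^0\|_*$ is polynomially bounded. So only logarithmically many dyadic ranges of $\tau$ occur, and $\sum\|v\|_M=\tilde O(\sqrt\Gamma)$.

Let $L_c=\sum\|v_c\|_{M_c}$ over all steps. Minkowski's inequality gives $\sum_cL_c^2=\tilde O(\Gamma)$. The number of hops is at most $C+\sum_cL_c/\theta=\tilde O(\sqrt{C\Gamma}/\theta)$. By (3) and the triangle inequality, slave $c$ has variation at most $4\lambda L_c^2$. ∎

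### Proof of Proposition 4.5

We first prove the bounds with $D_{\mathcal E}(y',y)$ in place of $D_{\mathcal E}(y,y')$. Let $w$ minimize $\Psi_y$. We have $\mathcal E=-\lambda\min\Psi$, and $\nabla\mathcal E(y)$ is the projection of $(\nabla E_c(y_c+w_c))_c$ onto $\mathcal N$. Therefore

$$D_{\mathcal E}(y',y)=\sum_cD_{E_c}(y'_c+w_c,\,y_c+w_c)+\lambda\big(\Psi_{y'}(w)-\min\Psi_{y'}\big).$$

Move each slave to $\xi_c[y'_c+w_c]$ by Proposition 4.3. Then run Algorithm 1 with $\theta=10^{-3}$. The two nonnegative terms on the right bound the costs of these two operations.

Repeat Algorithm 1, halving $\theta$ each time. Each repetition has $\Gamma\le5C\theta^2$, so it takes $\tilde O(C)$ hops and has total variation $\tilde O(\lambda C)$. By strong convexity, logarithmically many repetitions solve $y'$. Concatenating $n$ sequences gives variation at most $n$ times the sum of their variations, by Cauchy–Schwarz. Here $n=\tilde O(1)$.

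To reverse the arguments, let $\varphi(s)=\mathcal E(y+s(y'-y))$, so that $D_{\mathcal E}(y,y')=\int_0^1u\varphi''(u)\,du$. Solve in turn the centers at $s=s_0,2s_0,4s_0,\dots,1$. Here $s_0\le1$ is the largest power of two with $s_0\|y'-y\|\le1$. The first piece has divergence at most $\lambda$. The piece $[s,2s]$ has divergence

$$\int_s^{2s}(2s-u)\varphi''(u)\,du\le\int_s^{2s}u\varphi''(u)\,du.$$

Summing over the $\tilde O(1)$ pieces proves the claim. ∎

### Proof of Proposition 4.6

The vector $G_t$ is the projection of $\nabla F(\xi_t)$ onto $\mathcal N$. So for $\xi'\in\mathcal N$,

$$F(\xi_t)-F(\xi')+D_F(\xi',\xi_t)=\langle G_t,\xi_t-\xi'\rangle.$$

Add these identities with weight 1 for each $\xi_{t-2^j}$, weight $(t-1)a$ for $\xi_{t-1}$, and weight $a$ for $\xi^\star$. The total weight is $A_t=ta+n_t+1\ge1$. By the definitions of $y_t$ and $z_t$, the right side becomes

$$-\frac{A_t}\lambda\|G_t\|^2+a\langle G_t,z_{t-1}-\xi^\star\rangle\le-\frac{\|G_t\|^2}{2\lambda}+\frac{\lambda a^2}2\big(\|z_{t-1}-\xi^\star\|^2-\|z_t-\xi^\star\|^2\big).$$

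Now sum over $t$. For each $j\le J$, the differences $F(\xi_t)-F(\xi_{t-2^j})$ telescope to $\Phi(\xi_T)-\Phi(\xi_0)$. The remaining function values telescope to $Ta\,\Phi(\xi_T)$. Let $\Sigma$ be the sum in the statement. Dropping the other, nonnegative divergences gives

$$4(J+1)\Phi(\xi_T)+\Sigma\le(J+1)\Phi(\xi_0)+\tfrac12\lambda a^2r^2\le(J+\tfrac32)\Delta.\tag6$$

By (1), $\Phi\ge-H\ge-\Delta$ on $\mathcal N$. Both claims follow from (6), and they still follow if $\Delta/2$ is added to its right side. ∎

### Proof of Proposition 5.1

*Accuracy.* Initially $\Phi(0)\le\sqrt Cr\le\Delta$. By Proposition 4.6, the last stage ends with $\Phi\le H/2$. Then (1) gives $m(\hat\nu)-m(\nu^\star)\le\frac32\mu H=\frac34\epsilon$. There are $\tilde O(1)$ stages, so it suffices to count the calls in one.

*Starting a stage.* Let $G_0=\nabla\mathcal E(y_0)$. In the first stage $\lambda\ge1$, so $Q=\lambda I$ is valid in Proposition 4.2, and $\|G_0\|^2/\lambda\le C/4\le\Delta$. In later stages $\lambda$ has just been halved, so the last matrix $S$ is a valid $Q$. Also $G_0$ is the previous $G_T$, so Proposition 4.6 gives $\|G_0\|^2/\lambda=\tilde O(\Delta)$.

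*Hops.* Identity (2), applied to $F$ on $\mathcal N$, and Proposition 4.6 give

$$\sum_tD_{\mathcal E}(y_{t-1},y_t)=\sum_t\Big(D_F(\xi_{t-1},\xi_t)+\frac{\|G_t-G_{t-1}\|^2}{2\lambda}\Big)=\tilde O(\Delta).$$

By Proposition 4.5, the stage has $\tilde O(CT+\Delta/\lambda)$ attempted hops. Call the passage from $y_{t-1}$ to $y_t$ a *leg*. The variations within legs, summed over legs and slaves, total $\tilde O(\lambda CT+\Delta)$.

*Variation across legs.* An interval of $\{0,\dots,T\}$ is a union of at most $2(J+1)$ dyadic intervals, and non-overlapping intervals use different ones. This is the Rademacher–Menshov argument. With Cauchy–Schwarz and Proposition 4.1(b), it shows that the variations of $\xi_0,\dots,\xi_T$, summed over slaves, total at most

$$2(J+1)\sum_{t}\sum_{j\le n_t}D_F(\xi_{t-2^j},\xi_t)=\tilde O(\Delta).$$

An increment between stations in different legs splits into three parts: the end of one leg, an increment between leg endpoints, and the start of another leg. So the full variation $V_c$ of slave $c$ is at most three times the sum of its within-leg variations and its endpoint variation. Hence $\sum_cV_c=\tilde O(\lambda CT+\Delta)$.

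*Calls.* Since $C\le2H\le2\Delta$, Proposition 4.2 bounds the calls in the stage by

$$\tilde O(CT+\Delta/\lambda)=\tilde O(CT+r^2/T^2)=\tilde O\big(C+(Cr)^{2/3}\big)=\tilde O\big(C+C(\rho h)^{2/3}\big).$$

The hop counts hold for every prefix of the run on which $S\approx_{0.001}P$. They therefore supply the advance bound on the number of stations that Proposition 4.2 needs. A union bound over all repairs gives failure probability at most $\delta$.

*Sizes.* Since $\|\nabla F\|\le\sqrt C$, the vectors $\xi_t-y_t$, $a(z_t-z_{t-1})$ and each minimizer $w$ have norm at most $\sqrt C/\lambda$. Each center after $y_0$ is a convex combination of earlier points. The path of Algorithm 1 has Euclidean length $\tilde O(\sqrt{\Gamma(1+1/\lambda)})$, and every query lies within $1+1/\lambda$ of a local argument $p$.

So all points have norm at most a polynomial in $C,H,r$ and $\log(d/\delta)$. This verifies the standing assumptions of Section 4. As $\|\nu\|=R\|\xi\|/(4\rho h\sqrt C)$, it also verifies that the algorithm is bounded for large $k$ in the range $\rho\ge1$ of the lower bounds. There are polynomially many steps, each of polynomial cost.

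*Errors.* Each hop recomputes its target from an exactly known $p$ by a contraction, so errors do not accumulate across hops. Propositions 4.2 and 4.4 already allow measurement error. An inexact $w$ changes the identity in Proposition 4.5 negligibly.

For the outer loop, project computed iterates onto $\mathcal N$. In the analysis, define $\xi_t,G_t,z_t$ from the exact proximal points of the centers actually used. The formula for $y_t$ then holds up to negligible error, and so does the starting bound on $\Phi(\xi_0)$. The slack $\Delta/2$ in (6) and the final slack $\epsilon/4$ absorb these errors. All tolerances are inverse polynomial, so logarithmic precision suffices. ∎

### Proof of Proposition 5.2

*Encoding.* Let $\kappa=\lfloor k/3\rfloor$. A *group* consists of $\kappa$ binary variables. We identify its assignments with unit vectors $v\in\{\pm\kappa^{-1/2}\}^\kappa$. Multipliers on a group contribute $\langle\omega,v\rangle$ plus a constant, where $\omega_i=\sqrt\kappa(\nu_{i,+}-\nu_{i,-})/2$. The constants cancel in $m$ for feasible $\nu$. We have $\|\omega\|^2\le\kappa\|\nu\|^2/2$, with equality when $\nu_{i,+}=-\nu_{i,-}$.

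A *class* is an assignment to a slave's groups, together with a potential and a multiplicity. Its copies are distinguished by binary variables private to the slave, whose multipliers vanish for feasible $\nu$. Its *score* is its potential plus the inner product of its assignment with $\omega$.

*The instance.* Put $T=nB$, $\eta=1/(2T)$ and $M=2^bT$. There are $C/2$ independent pairs of slaves. Each pair shares two groups, numbered 0 and 1, with all-plus vectors $e_0$ and $e_1$. The second slave allows only the four assignments $\pm e_0\pm e_1$, with potential 0.

Write $i\in\{1,\dots,T\}$ as $i=(s-1)n+j$ with $1\le j\le n$, and call $s$ its *block*. Draw $v_i$ uniformly and independently on group $s\bmod2$, and let $v_0=e_0$. The first slave has these classes:

- two *decoys* $\pm(e_0+e_1)$, with potential 0 and multiplicity $M^n$;
- for each $i$, class $i$, with assignment $v_{(s-1)n}-v_i$, potential $\mathbf 1[s=1]-j\eta$ and multiplicity $M^{n-j}$.

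This needs $L=O(n\log M)\le\kappa$ private variables, and gives $h=\Theta(n\log M)$.

Some decoy always has nonnegative score, so each pair contributes at least 0 to $m$. For large $k$, Hoeffding's inequality and diagonal dominance show that, with probability $0.99$, the Gram matrix of $e_0,e_1,v_1,\dots,v_T$ is at least $I/2$ in every pair. There is then an $\omega$ with $\|\omega\|^2\le2T$, orthogonal to $e_0$ and $e_1$, with $\langle v_i,\omega\rangle=1$ for all $i\ge1$. It makes every score at most 0. So $\min m=0$, attained within radius $R=\sqrt{4CT/\kappa}$. Set $\epsilon=C/(17B)$, which gives $\rho=\Theta(B\sqrt T)$.

*Hiding the classes.* Consider a run in which the $i$-th call to a first slave is answered exactly after deleting its classes $l>i$. That query is independent of the pair's $v_i,\dots,v_T$. Likewise, the output is independent of every vector not yet used in an answer.

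Boundedness gives $\|\omega\|^2\le2CT\sqrt k$. For an unused vector $v$, Hoeffding's inequality gives

$$\Pr\big(|\langle v,\omega\rangle|>\eta/8\big)\le2\exp\Big(-\frac{\kappa\eta^2}{256\,CT\sqrt k}\Big).$$

For large $k$, with probability $0.99$, all these inner products are at most $\eta/8$ in absolute value, over all queries and the output. Private multipliers change the value of any configuration by at most $\sqrt L\,k^{1/4}R\le\eta/4$.

On this event, consider a class $l$ deleted at call $i$. If it lies in the block of $i$, its score is at least $3\eta/4$ below that of class $i$. If it lies in a later block, both its vectors have index at least $i$, so its score is at least $3\eta/4$ below that of the better decoy. In either case, another class has at least $M$ times as many configurations, each of higher value.

So class $l$ has probability at most $1/M$ at every temperature. The deletions change each marginal by at most $T/M=2^{-b}$, and the answers are valid at precision $b$.

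*The error.* After at most $CT/4$ calls, at least $C/4$ pairs have not used $v_T$. In such a pair, the scores of classes $n,2n,\dots,Bn$ at the output sum to

$$1-T\eta+\langle e_0,\omega\rangle-\langle v_T,\omega\rangle\ge\tfrac14-|\langle e_0,\omega\rangle|.$$

The first slave contributes at least $1/B$ times this sum, and the second at least $|\langle e_0,\omega\rangle|$. So the pair contributes at least $1/(4B)$, and $m\ge C/(16B)>\epsilon$.

Finally, let the actual oracle give the answer above whenever it is valid, and the exact marginals otherwise. On the two good events, which hold together with probability at least $0.98$, the actual run equals the one analyzed. Averaging over the $v_i$ yields a fixed admissible instance on which the algorithm fails with probability at least $0.9$. ∎

### Proof of Proposition 5.3

Use the same encoding with groups $1,\dots,C-1$, where slaves $c$ and $c+1$ share group $c$. Draw $v_c$ uniformly on group $c$, and put $\eta=1/(4C)$. Every slave has, as decoys, all sign combinations of the all-plus vectors of its groups, with potential 0 and multiplicity $2^b$. Slave 1 also has the class $v_1$, with potential 1. Each slave $2\le c\le C-1$ also has the class $v_{c-1}+v_c$, with potential $-\eta$. These extra classes have multiplicity one, so $h=O(b)$.

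For feasible multipliers, let slave $c$ receive $-\omega_c$ on group $c$ and slave $c+1$ receive $\omega_c$. The decoys make every slave's value nonnegative. With probability $0.99$, each group has an $\omega_c$ orthogonal to its all-plus vector, with $\langle v_c,\omega_c\rangle=1$ and $\|\omega_c\|^2\le2$. These give $m=0$. So we take $R=\sqrt{8C/\kappa}$ and $\epsilon=1/2$, and $\rho=\Theta(C)$.

Answer round $i$ after deleting the extra classes of the slaves $c>i$. The queries of that round are independent of $v_i,\dots,v_{C-1}$. For large $k$, the same Hoeffding bound shows that, with probability $0.99$, all inner products of queries and output with unused vectors are at most $\eta/8$ in absolute value. Private multipliers again contribute at most $\eta/4$. Each deleted configuration then has lower value than $2^b$ decoy configurations, so the answers are valid.

After $C-2$ rounds, $v_{C-1}$ is still unused. Summing the scores of the extra classes gives

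$$m\ge1-(C-2)\eta-\langle v_{C-1},\omega_{C-1}\rangle>\tfrac12.$$

The oracle definition and averaging step of the previous proof complete the argument. ∎
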